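\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\per}{\operatorname{Per}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\udag}{u^\dagger}
\newcommand{\Cd}{C_\dagger}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Convergence of level-sets in total variation deblurring\\ without a source condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
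Iglesias, Mercier and Scherzer \cite{IMS} showed that the level-sets of total variation regularized solutions of a linear inverse problem converge in Hausdorff distance when the exact solution satisfies the source condition of Burger and Osher \cite{BO}. This condition excludes every object with a corner. We prove convergence in the plane without it, for Gaussian blur, for a general class of severely smoothing isotropic convolutions, and for truncated Fourier data. For every compactly supported image of bounded variation, the regularized solutions converge almost everywhere, and uniformly away from the edges. If the image is the characteristic function of an arbitrary bounded set of finite perimeter, the level lines at all heights in $(0,1)$ converge to its boundary in Hausdorff distance. For Gaussian deblurring of a polygon this distance has the exact order $|\log\alpha|^{-1/2}$. The proofs rest on a monotonicity estimate which replaces the missing comparison principle. Explicit solutions with Fourier data show that convergence away from the edges fails in dimension three.
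\end{abstract}

\section{Introduction}
This paper deals with the recovery of a compactly supported function $\udag\in\BV(\R^2)$ from a perturbation $f+w$ of the data
\[
f=A\udag .
\]
Here $A$ is a real convolution operator on $L^2(\R^2)$, that is $\widehat{Au}=\sigma\hat u$, whose symbol satisfies
\begin{equation}\label{eq:mono}
|\sigma(\xi)|^2=\kappa(|\xi|)\quad\text{with }\kappa\text{ bounded and nonincreasing.}
\end{equation}
We have two situations in mind.
\begin{itemize}
\item \emph{Deblurring.} The operator is fixed, $\kappa>0$, and
\begin{equation}\label{eq:severe}
\kappa(2s)\ls s^{-9}\kappa(s)\quad\text{for all large }s.
\end{equation}
This covers $\kappa(s)=\exp(-cs^\gamma)$ for all $c,\gamma>0$, and so Gaussian blur ($\gamma=2$) and the Poisson kernel ($\gamma=1$).
\item \emph{Truncated Fourier data}, as in spectral extrapolation \cite{GM}. Here $\sigma=1_{\{|\xi|\ls N\}}$ and $N\to\infty$.
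\end{itemize}
In both cases the reconstruction is a minimizer over $L^2(\R^2)$ of
\begin{equation}\label{eq:F}
\mathcal F_\alpha(u):=\frac12\|Au-f-w\|_2^2+\alpha\,\TV(u).
\end{equation}

Chambolle, Duval, Peyr\'e and Poon \cite{CDPP} proved Hausdorff convergence of the level lines of the minimizers for denoising. In \cite{IMS} this was extended to all bounded operators, under the source condition $\mathcal R(A^*)\cap\partial\TV(\udag)\neq\emptyset$ and for $\|w\|_2/\alpha$ small. The source condition is also assumed for the results in higher dimension in \cite{IM20} and for the uniform bounds in \cite{BIM}, and a nondegenerate form of it gives exact support recovery in \cite{DDP}. It was removed for denoising in \cite{IM21}, where a comparison principle is available. For truncated Fourier data, exact recovery of certain images with axis-parallel edges by the anisotropic total variation is proved in \cite{HW}.

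For deblurring, the source condition leaves out most images of interest. If $A$ is a Gaussian blur, the range of $A^*$ consists of analytic functions, so the condition forces all level lines of $\udag$ to be analytic curves. Our goal is to prove geometric convergence without any regularity assumption on the edges. We obtain a pointwise error bound in terms of a Riesz potential of $|D\udag|$ (Theorem \ref{th:main}). It implies that ringing and spurious objects of visible contrast can only occur in a shrinking neighbourhood of the edges, however irregular these are. For shapes with corners it gives the exact order of convergence (Theorem \ref{th:rate}). The parameter choice is also weaker than in \cite{IMS}: for Gaussian blur it is the classical condition $\|w\|_2^2/\alpha\to0$, up to a logarithm.

The difficulty is one of scale. If $h$ is the resolution of the reconstruction, a spurious object of diameter $h$ costs a total variation of order $h$. Global energy comparisons have an error of the same order for a polygon, and a much larger one for rough sets, so they do not exclude such objects. We show instead that the ratio $|Du|(B(x,r))/r$ is almost monotone in $r$, as it is for minimal curves, so that the excess energy cannot focus at a point.

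\paragraph{Structure of the paper.}
Section \ref{sec:dual} defines the resolution and describes the dual solutions at that scale. In Section \ref{sec:conv} we state the main results and derive them from the monotonicity estimate, which is proved in Section \ref{sec:mono}. Section \ref{sec:ex} contains explicit solutions which mark the limits of the results. Standard tools are collected in the appendix.

\subsection{Notation and spaces}
We write $\TV(u)=|Du|(\R^2)$, $\per(E;B)=|D1_E|(B)$ and $B_r=B(0,r)$, and refer to \cite{AFP,Mag} for functions of bounded variation. The boundary $\partial E$ of a measurable set always means the support of $D1_E$. Thus an open ball meets $\partial E$ exactly when it meets both $E$ and its complement in positive measure. The subgradient is taken in $L^2(\R^2)$, so that $v\in\partial\TV(u)$ means
\begin{equation}\label{eq:sub}
|\scal v\varphi|\ls\TV(\varphi)\ \text{ for all }\varphi\in L^2(\R^2),\qquad \scal vu=\TV(u).
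\end{equation}

The spectrum of a function is the support of its Fourier transform. We denote by $m(|D|)$ the multiplier with symbol $m(|\xi|)$, and by $P_s$ the one with symbol $1_{B_s}$. We fix two radial Schwartz functions. The first one, $\psi\gs0$, has integral one and spectrum in $\overline{B_1}$. The second one, $\chi$, satisfies $\chi*\varphi=\varphi$ whenever $\varphi$ has spectrum in $\overline{B_4}$. With $\psi_h=h^{-2}\psi(\cdot/h)$ we put
\[
\eps(h):=\TV(\udag)-\TV(\psi_h*\udag)\gs0 .
\]
By lower semicontinuity, $\eps(h)\to0$ as $h\to0$.

For $0<r\ls R$ and a nonnegative measure or function $\mu$, let
\[
\omega_{r,R}(x):=\frac1{r+|x|}\Big(\frac R{R+|x|}\Big)^{1/2},\qquad
\Theta_{r,R}(\mu;x_0):=\int\omega_{r,R}(x-x_0)\dd\mu(x),
\]
and $\Theta_r:=\Theta_{r,r}$. We omit $x_0$ when it is the origin. So $\Theta_{r,R}$ is a truncated Riesz potential, and $\Theta_r(\mu)$ is the ratio $\mu(B_r)/r$ with a tail. For $h\ls r\ls R$ we have
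\begin{equation}\label{eq:weights}
\frac{\mu(B_r)}{3r}\ls\Theta_r(\mu)\ls\Theta_{h,R}(\mu),\qquad
\omega_{r,R}(x+y)\ls\Big(1+\frac{|y|}r\Big)^{3/2}\omega_{r,R}(x).
\end{equation}
The letters $c,C$ denote positive absolute constants, and $\Cd$ denotes a constant that depends only on $\udag$. Their values may change from line to line.

\section{Dual solutions and resolution}\label{sec:dual}
By \cite[Proposition 1 and Theorem 1]{IMS}, the functional \eqref{eq:F} has a minimizer, and each minimizer $u$ satisfies
\[
v:=\alpha^{-1}A^*(f+w-Au)\in\partial\TV(u).
\]
With $q:=\alpha^{-1}\|Au-f-w\|_2^2$, comparison with $\udag$ gives
\begin{equation}\label{eq:energy}
\TV(u)+\frac q2\ls\TV(\udag)+\frac{\|w\|_2^2}{2\alpha}.
\end{equation}
Without the source condition, $v$ need not stay bounded in $L^2$. It is controlled only at the following scale.

\begin{definition}\label{def:res}
Let $A$ satisfy \eqref{eq:mono}. A number $h\in(0,1)$ is a \emph{resolution} for $(A,\alpha,w)$ if
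\[
\kappa(1/h)\gs\alpha h^{-4},\qquad \kappa(s/h)\ls\alpha h^4s^{-8}\ \text{ for all }s>4,\qquad \|w\|_2^2\ls\alpha h^4 .
\]
\end{definition}

For truncated Fourier data, $1/N$ is a resolution if $\alpha\ls N^{-4}$ and $\|w\|_2^2\ls\alpha N^{-4}$. For deblurring we have the following.

\begin{prop}\label{prop:res}
Let $\kappa>0$ satisfy \eqref{eq:mono} and \eqref{eq:severe}. For small $\alpha$, let $h(\alpha)$ be the smallest number $h=2^{-j}$, $j\in\mathbb N$, with $\kappa(1/h)\gs\alpha h^{-4}$. Then $h(\alpha)\to0$ as $\alpha\to0$. For small $\alpha$ it is a resolution whenever $\|w\|_2^2\ls\alpha h(\alpha)^4$, and in particular if $\|w\|_2^p=O(\alpha)$ for some $p\in(0,2)$. For Gaussian blur, $h(\alpha)$ is comparable to $|\log\alpha|^{-1/2}$.
\end{prop}
\begin{proof}
Since $\kappa$ is positive and bounded, $h=h(\alpha)$ is well defined and tends to zero. By its minimality, $\kappa(2/h)<16\alpha h^{-4}$. If $2^j\ls s<2^{j+1}$ with $j\gs2$, then \eqref{eq:severe} gives, for small $h$,
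\[
\kappa(s/h)\ls h^{9(j-1)}\kappa(2/h)\ls16\alpha h^4h^{j-1}\ls\alpha h^42^{-8(j+1)}\ls\alpha h^4s^{-8}.
\]
By \eqref{eq:severe} again, $\alpha\ls\kappa(1/h)=O(h^k)$ for every $k$. So $\|w\|_2^p=O(\alpha)$ implies $\|w\|_2^2/\alpha=O(\alpha^{2/p-1})=o(h^4)$. The last claim follows from $\kappa(1/h)\gs\alpha h^{-4}>\kappa(2/h)/16$.
\end{proof}

From now on $h$ is a resolution, and it is smaller than a constant that depends only on $\udag$. Given $x_0\in\R^2$ we use the \emph{rescaled variables}
\[
\tilde u(x)=u(x_0+hx),\qquad \tilde u^\dagger(x)=\udag(x_0+hx),\qquad\tilde v(x)=h\,v(x_0+hx).
\]
They satisfy $\tilde v\in\partial\TV(\tilde u)$ and $\Theta_{r,R}(|Du|;x_0)=\Theta_{r/h,R/h}(|D\tilde u|)$.

\begin{lemma}\label{lem:dual}
There are a bounded nonincreasing function $m\gs0$ which vanishes on $(4,\infty)$, and functions $b\in L^2$ and $v_1\in H^4$, such that $e_1:=\tilde u-\tilde u^\dagger-b$ satisfies
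\begin{gather}
\tilde v=-m(|D|)e_1+v_1,\qquad \scal{m(|D|)e_1}{e_1}\ls2(q+h^4)/h,\label{eq:decomp}\\
\|P_1(\tilde u-\tilde u^\dagger)\|_2+\|b\|_2\ls\Cd h,\qquad\|v_1\|_{H^4}\ls\Cd h^2,\qquad\|\tilde u\|_2+\|\tilde u^\dagger\|_2\ls\Cd/h.\label{eq:small}
\end{gather}
Moreover, $\tilde v$ and its first and second derivatives are continuous and bounded by $C$.
\end{lemma}
\begin{proof}
We first use the original variables. By \eqref{eq:energy} and the Sobolev inequality, the quantities $\|u\|_2$, $q$ and $\alpha^{-1}\|A(u-\udag)\|_2^2$ are at most $\Cd$. Hence
\begin{equation}\label{eq:low}
\|P_{1/h}(u-\udag)\|_2\ls\Cd h^2 .
\end{equation}
The set $Z=\{\xi:\kappa(|\xi|)\gs\alpha\}$ lies in $\overline{B_{4/h}}$. Define $b_0$ by $\hat b_0=1_Z\hat w/\sigma$, and let
\[
m_0=\alpha^{-1}\kappa\,1_{[0,4/h]},\qquad e_0=u-\udag-b_0,\qquad v_0=v+m_0(|D|)e_0 .
\]
Then $\|b_0\|_2\ls\alpha^{-1/2}\|w\|_2\ls h^2$. Since $\|w-Ab_0\|_2\ls\|w\|_2$, we also have
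\[
\scal{m_0(|D|)e_0}{e_0}\ls\alpha^{-1}\|Ae_0\|_2^2\ls2q+2h^4 .
\]
On $Z$ the function $\hat v_0$ vanishes. On $B_{4/h}\setminus Z$ it equals $\bar\sigma\hat w/\alpha$, whose modulus is at most $\alpha^{-1/2}|\hat w|$. Outside $\overline{B_{4/h}}$ it equals $\hat v$, and $|\hat v|\ls h^2|h\xi|^{-4}\alpha^{-1/2}|(f+w-Au)^\wedge|$ there. So $\|(1+h|\xi|)^4\hat v_0\|_2\ls\Cd h^2$.

Now put $m(s)=h\,m_0(s/h)$, $b=b_0(x_0+h\,\cdot)$ and $v_1=h\,v_0(x_0+h\,\cdot)$. This gives \eqref{eq:decomp} and \eqref{eq:small}.

Finally, $\tilde v-v_1$ has spectrum in $\overline{B_4}$, so $\tilde v=\chi*\tilde v+(v_1-\chi*v_1)$. By \eqref{eq:sub}, each derivative of $\chi*\tilde v$ is bounded by the total variation of the same derivative of $\chi$. The other term has $H^4$ norm at most $\Cd h^2\ls1$, and $H^4(\R^2)$ embeds in $C^2_b$.
\end{proof}

Energy comparison controls $|Du|$ at scales much larger than $\eps(h)+h$.

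\begin{lemma}\label{lem:large}
We have $q\ls\Cd(\eps(h)+h)$, and for all $x_0$ and all $R\gs h$,
\[
\Theta_R(|Du|;x_0)\ls C\,\Theta_R(|D\udag|;x_0)+\Cd\frac{\eps(h)+h}R .
\]
\end{lemma}
\begin{proof}
Let $\rho_h=\psi_h*|Du|$ and $\rho_h^\dagger=\psi_h*|D\udag|$. These functions dominate $|\nabla\psi_h*u|$ and $|\nabla\psi_h*\udag|$ respectively. Fix a ball $B$ containing the unit neighbourhood of the support of $\udag$. The integral of $\rho_h^\dagger$ outside $B$ is at most $\Cd h$, and $\|\nabla\psi_h*(u-\udag)\|_{L^1(B)}\ls\Cd h$ by \eqref{eq:low}. Therefore
\[
\int\min(\rho_h,\rho_h^\dagger)\gs\TV(\psi_h*\udag)-\Cd h=\TV(\udag)-\eps(h)-\Cd h .
\]
Since $\int\rho_h=\TV(u)$, subtracting this from \eqref{eq:energy} gives
\[
\int(\rho_h-\rho_h^\dagger)_++\frac q2\ls\eps(h)+\Cd h .
\]
By \eqref{eq:weights}, $\psi_h*\omega_{R,R}$ lies between $c\,\omega_{R,R}$ and $C\omega_{R,R}$. The claim follows because $\omega_{R,R}\ls1/R$.
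\end{proof}

\section{Convergence of level-sets}\label{sec:conv}
The statements use the following notions.

\begin{definition}
The Hausdorff distance $d_H(K,K')$ of two subsets of $\R^2$ is the infimum of the numbers $\delta>0$ for which each set lies in the $\delta$-neighbourhood of the other.
\end{definition}

\begin{definition}
The level-sets of $u$ are $U^{(t)}=\{u\gs t\}$ for $t>0$ and $U^{(t)}=\{u\ls t\}$ for $t<0$. Those of $u_n$ and $\udag$ are written $U_n^{(t)}$ and $U_\dagger^{(t)}$.
\end{definition}

\begin{definition}
A compact set $\Gamma$ is an \emph{edge set} for $\udag$ if $\udag\in W^{1,p}_{\mathrm{loc}}(\R^2\setminus\Gamma)$ for some $p>2$. Outside $\Gamma$ we use the continuous representative of $\udag$.
\end{definition}

\begin{theorem}\label{th:main}
Let $\udag\in\BV(\R^2)$ have compact support. Let $(A_n,\alpha_n,w_n)$ have resolutions $h_n\to0$, and let $u_n$ be any minimizer of \eqref{eq:F} with operator $A_n$, parameter $\alpha_n$ and data $A_n\udag+w_n$. Then the following hold.
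\begin{enumerate}
\item For large $n$, every $x_0\in\R^2$ and every $R\in[h_n,1]$,
\begin{equation}\label{eq:point}
\big\|u_n-(\psi_{h_n}*\udag)(x_0)\big\|_{L^\infty(B(x_0,h_n))}\ls C\,\Theta_{h_n,R}(|D\udag|;x_0)+\Cd\Big(\frac{\eps(h_n)+h_n}R+h_n^{1/2}\Big).
\end{equation}
\item $u_n\to\udag$ almost everywhere. If $\Gamma$ is an edge set, then $u_n\to\udag$ in $L^\infty(\{d(\cdot,\Gamma)>\delta\})$ for every $\delta>0$.
\item If $\Gamma$ is an edge set, then for all but countably many $t$,
\begin{equation}\label{eq:haus}
d_H\big(\partial U_n^{(t)}\cup\Gamma,\ \partial U_\dagger^{(t)}\cup\Gamma\big)\to0 .
\end{equation}
If $\udag=1_E$, where $E$ is any bounded set of finite perimeter, then
\begin{equation}\label{eq:hausE}
d_H\big(\partial U_n^{(t)},\partial E\big)\to0\quad\text{for every }t\in(0,1).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:rate}
In Theorem \ref{th:main}, let $\udag=1_E$ for a bounded Lipschitz domain $E$ with piecewise $C^2$ boundary. For each $t\in(0,1)$ there is a constant $C_{E,t}$ such that, for large $n$,
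\[
d_H\big(\partial U_n^{(t)},\partial E\big)\ls C_{E,t}\,h_n .
\]
If $E$ has a corner, then also $\liminf_n h_n^{-1}d_H(\partial U_n^{(t)},\partial E)>0$.
\end{theorem}

\begin{remark}
By Proposition \ref{prop:res}, both theorems apply to a fixed Gaussian blur as soon as $\alpha_n\to0$ and $\|w_n\|_2^2\,|\log\alpha_n|^2/\alpha_n\to0$. For a polygon the distance is then comparable to $|\log\alpha_n|^{-1/2}$. The set $\Gamma$ in \eqref{eq:haus} cannot be omitted in general, because the solutions may overshoot next to the edges (Section \ref{sec:over}).
\end{remark}

\subsection{Proof of Theorem \ref{th:main}}
We use two lemmas, which are proved in Sections \ref{sec:osc} and \ref{sec:mono}. The first one comes from density estimates, as in \cite{CDPP,IMS}. Here these are available only up to the scale $h$.

\begin{lemma}\label{lem:osc}
For every $x_0$ we have $\|u-(\psi_h*u)(x_0)\|_{L^\infty(B(x_0,h))}\ls C\,\Theta_h(|Du|;x_0)$.
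\end{lemma}

The second one is the main step. It connects the scale $h$ with the scales of Lemma \ref{lem:large}.

\begin{lemma}[Monotonicity estimate]\label{lem:mono}
For every $x_0$ and all $h\ls r\ls R\ls1$,
\[
\Theta_r(|Du|;x_0)\ls C\Big(\Theta_R(|Du|;x_0)+\Theta_{h,R}(|D\udag|;x_0)+\frac qR\Big)+\Cd h^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of part 1]
By \eqref{eq:low}, $\|\psi_h*(u-\udag)\|_\infty\ls\Cd h^2\|\psi_h\|_2\ls\Cd h$. Combine this with Lemma \ref{lem:osc}, Lemma \ref{lem:mono} for $r=h$, and Lemma \ref{lem:large}.
\end{proof}

\begin{proof}[Proof of part 2]
For every $s>0$ and $h\ls R$,
\begin{equation}\label{eq:split}
\Theta_{h,R}(|D\udag|;x_0)\ls\int_{B(x_0,s)}\frac{\dd|D\udag|(x)}{|x-x_0|}+R^{1/2}s^{-3/2}\,\TV(\udag).
\end{equation}
By Fubini's theorem the integral is finite for almost every $x_0$, and then it tends to zero with $s$. Let such an $x_0$ also be a Lebesgue point of $\udag$ and of all $u_n$. In \eqref{eq:point} we let $n\to\infty$, then $R\to0$, then $s\to0$, and obtain $u_n(x_0)\to\udag(x_0)$.

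If $d(x_0,\Gamma)>\delta$ and $s<\delta/2$, H\"older's inequality shows that the integral in \eqref{eq:split} is $O(s^{1-2/p})$, uniformly in $x_0$. Also $\psi_h*\udag\to\udag$ uniformly on the set of these $x_0$. So the same limits are uniform there.
\end{proof}

\begin{proof}[Proof of part 3]
Let $t\neq0$ satisfy $|\{\udag=t\}|=0$, and assume that $t$ is not the value of a local extremum of $\udag$ in $\R^2\setminus\Gamma$. Each such value is the maximum or minimum of $\udag$ on a ball with rational centre and radius, so only countably many $t$ are excluded.

By part 2, $1_{U_n^{(t)}}\to1_{U_\dagger^{(t)}}$ almost everywhere. Hence every ball centred on $\partial U_\dagger^{(t)}$ meets $\partial U_n^{(t)}$ for large $n$. Since $\partial U_\dagger^{(t)}$ is compact,
\begin{equation}\label{eq:lower}
\sup\big\{d(x,\partial U_n^{(t)}):x\in\partial U_\dagger^{(t)}\big\}\to0 .
\end{equation}
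Conversely, suppose that along a subsequence there are points $x_n\in\partial U_n^{(t)}$ at distance at least $\delta>0$ from $\partial U_\dagger^{(t)}\cup\Gamma$. The uniform convergence in part 2 gives $\udag(x_n)\to t$. As $t\ne0$, the sequence is bounded, and it has a cluster point $x\notin\Gamma$ with $\udag(x)=t$. This point is not a local extremum, so $x\in\partial U_\dagger^{(t)}$. This contradiction proves \eqref{eq:haus}.

If $\udag=1_E$, we may take $\Gamma=\partial E$. Every $t\in(0,1)$ is then admissible and $\partial U_\dagger^{(t)}=\Gamma$. So \eqref{eq:haus} and \eqref{eq:lower} give \eqref{eq:hausE}.
\end{proof}

\subsection{Oscillation at the resolution scale: proof of Lemma \ref{lem:osc}}\label{sec:osc}
\begin{proof}[Proof of Lemma \ref{lem:osc}]
We use the rescaled variables. By Lemma \ref{lem:dual} and Theorem \ref{th:lambda}(a), the level-sets of $\tilde u$ are $\Lambda$-minimizers with an absolute constant $\Lambda\gs1$. Let $t\ne0$ lie strictly between the essential infimum and supremum of $\tilde u$ on $B_1$. Then the boundary of the $t$ level-set meets $B_1$, and its perimeter in $B_2$ is at least $c$ by Theorem \ref{th:lambda}(b). By the coarea formula, the essential oscillation of $\tilde u$ on $B_1$ is at most $C|D\tilde u|(B_2)\ls C\Theta_1(|D\tilde u|)$.

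By Lemma \ref{lem:poinc}, $\int_{B_1}|\tilde u-\psi*\tilde u|\ls C\Theta_1(|D\tilde u|)$. On $B_1$ we also have $|\nabla\psi*\tilde u|\ls\psi*|D\tilde u|\ls C\Theta_1(|D\tilde u|)$. So the mean of $\tilde u$ on $B_1$ is within $C\Theta_1(|D\tilde u|)$ of $(\psi*\tilde u)(0)$, and the lemma follows.
\end{proof}

\subsection{Shapes with corners: proof of Theorem \ref{th:rate}}
\begin{proof}[Proof of Theorem \ref{th:rate}]
We first show that $\eps(h)\ls\Cd h$. Let $\nu_E$ be the unit normal, taken one-sided at the corners, and let $o(y,s)$ be its oscillation on $\partial E\cap\overline{B(y,s)}$. We have $o(y,s)\ls\Cd s$ unless $y$ is within $\Cd s$ of a corner. Hence $\int_{\partial E}o(y,s)\dd\mathcal H^1(y)\ls\Cd s$. If $\bar x\in\partial E$ is a nearest point to $x$, then $|\bar x-y|\ls2|x-y|$ for $y\in\partial E$, and
\begin{align*}
\psi_h*|D1_E|(x)-|\psi_h*D1_E(x)|&\ls\int_{\partial E}\psi_h(x-y)\big(1-\nu_E(y)\cdot\nu_E(\bar x)\big)\dd\mathcal H^1(y)\\
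&\ls\int_{\partial E}\psi_h(x-y)\,o(y,2|x-y|)\dd\mathcal H^1(y).
\end{align*}
Integration in $x$ gives the claim.

Let $h=h_n$ and $\delta=\min\{1,d(x_0,\partial E)\}\gs h$. Since $\per(E;B(x_0,s))\ls\Cd s$ for all $s$, we have $\Theta_{h,R}(|D1_E|;x_0)\ls\Cd(R/\delta)^{1/2}$. Moreover $|\psi_h*1_E-1_E|(x_0)\ls Ch/\delta$. So \eqref{eq:point} with $R=h^{2/3}\delta^{1/3}$ yields
\[
|u_n(x_0)-1_E(x_0)|\ls\Cd(h_n/\delta)^{1/3}\quad\text{for almost every such }x_0 .
\]
Thus there is $\lambda=\lambda(E,t)$ such that, for large $n$, the set $U_n^{(t)}$ agrees with $E$ almost everywhere at distance more than $\lambda h_n$ from $\partial E$. In particular $\partial U_n^{(t)}$ lies within $\lambda h_n$ of $\partial E$. Since $E$ is Lipschitz, each ball of radius $\Cd\lambda h_n$ centred on $\partial E$ contains open subsets of $E$ and of its complement at distance more than $\lambda h_n$ from $\partial E$. Such a ball meets $\partial U_n^{(t)}$. This proves the upper bound.

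Suppose that $x_0$ is a corner and that the distance is $o(h_n)$ along a subsequence. The sets $(U_n^{(t)}-x_0)/h_n$ are $\Lambda$-minimizers with a fixed $\Lambda$. By Theorem \ref{th:lambda}(c), a subsequence converges to a $\Lambda$-minimizer whose boundary is the union of the two tangent half-lines of $\partial E$ at $x_0$. This contradicts Theorem \ref{th:lambda}(d).
\end{proof}

\section{The monotonicity estimate: proof of Lemma \ref{lem:mono}}\label{sec:mono}
A local energy estimate is usually obtained by multiplying the optimality condition by a cut-off function. Here this fails, because a cut-off spreads the spectrum and $m$ drops too quickly. We use instead a nonlocal operator with two properties. It does not enlarge spectra contained in a centred disc, which gives the data term a sign. It is also a combination of differences of rotations and of a vector field, which gives the total variation term a sign up to small errors.

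The operator is an average of the reflection terms of the Dunkl Laplacian \cite{Dun}. Its use is modelled on the Morawetz multiplier method \cite{Mor}.

In this section we work in the rescaled variables and drop the tildes, so that $1\ls r\ls R\ls1/h$. We put
\[
\rho=|Du|,\qquad g=\chi*\udag,\qquad e=u-g,\qquad G=|\nabla g|+|D^2g|+|D^3g|,
\]
and
\[
S:=\Theta_R(\rho)+\Theta_{1,R}(|D\udag|)+\frac q{hR}+\Cd h^{1/2}
\]
with $\Cd$ large enough. We have to show that $\Theta_r(\rho)\ls CS$.

The function $e$ is locally bounded by Lemma \ref{lem:osc}. The function $G$ is bounded by the convolution of $|D\udag|$ with a rapidly decreasing kernel. Furthermore $\psi*e=\psi*(u-\udag)$ has $L^2$ norm at most $\Cd h$ by \eqref{eq:small}, while $\|\omega_{r,r}\|_2=C$ and $|De|\ls\rho+G$. So \eqref{eq:weights} and Lemma \ref{lem:poinc} give
\begin{equation}\label{eq:eG}
\Theta_{1,R}(G)\ls CS,\qquad \Theta_r(|e|)\ls C\Theta_r(\rho)+CS\quad(1\ls r\ls R).
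\end{equation}

\subsection{The multiplier}
For $\varphi\in C^2(\R^2)$ or $\varphi\in H^2(\R^2)$, define
\begin{equation}\label{eq:L}
L^0\varphi(x):=-\frac1\pi\int_{\mathbb S^1}\int_0^1(1-\lambda)\,(\partial_\tau^2\varphi)\big(x-2\lambda(x\cdot\tau)\tau\big)\dd\lambda\dd\mathcal H^1(\tau).
\end{equation}
Let $L^y\varphi(x):=L^0[\varphi(y+\cdot)](x-y)$ be the same operator centred at $y$. Fix a smooth function $\eta\gs0$ with integral one and support in $\{3<|y|<4\}$, put $\eta_r=r^{-2}\eta(\cdot/r)$, and set
\[
L_r:=\int\eta_r(y)\,L^y\dd y .
\]
We denote by $Q_\theta^y$ the rotation by the angle $\theta$ about $y$, write $Q_\theta=Q_\theta^0$, and let
\[
\Delta_\theta^y\varphi:=2\varphi-\varphi\circ Q_\theta^y-\varphi\circ Q_{-\theta}^y,\qquad \dd\nu(\theta):=\frac{\dd\theta}{4\pi\sin^2(\theta/2)}\ \text{ on }(0,\pi).
\]
The measure $\nu$ is comparable to $\theta^{-2}\dd\theta$.

\begin{lemma}\label{lem:L}
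Let $1\ls r\ls R$.
\begin{enumerate}
\item[(a)] $\|L_r\varphi\|_2\ls C\|\varphi\|_{H^2}$. If $\varphi\in L^2$ has spectrum in $\overline{B_s}$, then so does $L_r\varphi$.
\item[(b)] For $\varphi\in C^2$ and $x\neq y$,
\begin{equation}\label{eq:Lrot}
L^y\varphi(x)=\frac1{|x-y|^2}\Big(\int_0^\pi\Delta_\theta^y\varphi(x)\dd\nu(\theta)-(x-y)\cdot\nabla\varphi(x)\Big).
\end{equation}
\item[(c)] For real $\varphi\in H^2$ we have $0\ls\scal{L_r\varphi}\varphi\ls Cr^{-1}\|\varphi\|_{H^1}^2$.
\item[(d)] $|L_rv(x)|\ls C/(r+|x|)$ for all $x$, and $|L_rv(x)-L_Rv(x)|\ls C\omega_{R,R}(x)$ for $|x|\gs8R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The symmetric matrix $I-2\lambda\,\tau\otimes\tau$ has eigenvalues $1$ and $1-2\lambda\in[-1,1]$. Composition with it therefore keeps the spectrum inside $\overline{B_s}$. It multiplies the $L^2$ norm by $|1-2\lambda|^{-1/2}$, which is integrable in $\lambda$. Derivatives and translations do not enlarge the spectrum.

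(b) Take $y=0$, and let $x'=x-2(x\cdot\tau)\tau$ be the reflection of $x$. By Taylor's formula, minus the inner integral in \eqref{eq:L} equals
\[
\frac{\varphi(x)-\varphi(x')+\nabla\varphi(x)\cdot(x'-x)}{|x'-x|^2}.
\]
When $\tau$ is uniformly distributed on $\mathbb S^1$, we have $x'=Q_\theta x$ with $\theta$ uniformly distributed on $(-\pi,\pi)$. We add the contributions of $\theta$ and $-\theta$, and use $|Q_\theta x-x|^2=4|x|^2\sin^2(\theta/2)$ and $Q_\theta x+Q_{-\theta}x-2x=-4\sin^2(\theta/2)\,x$. This gives \eqref{eq:Lrot}.

(c) By (a) we may assume $\varphi\in C_c^\infty$. Let $\varphi_k(t)$ be the Fourier coefficients of $\varphi$ on the circle $|x-y|=t$. Fej\'er's integral gives $\int_0^\pi(2-2\cos k\theta)\dd\nu=|k|$. So in polar coordinates \eqref{eq:Lrot} yields
\[
\scal{L^y\varphi}\varphi=2\pi\int_0^\infty\sum_{k\in\mathbb Z}\frac{|k|}t\,|\varphi_k(t)|^2\dd t+\pi\varphi(y)^2\gs0 .
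\]
Since $|k|/t\ls1+k^2/t^2$, the first term is at most $\int(\varphi^2+|\nabla\varphi|^2)|x-y|^{-1}\dd x$. We integrate against $\eta_r(y)$ and use $\eta_r*|\cdot|^{-1}\ls C/r$ and $\eta_r\ls C/r^2$.

(d) Fix $x$ and write $\Delta_\theta^yv(x)=F(x-y,\theta)$, where
\[
F(a,\theta)=2v(x)-v\big(x+(Q_\theta-I)a\big)-v\big(x+(Q_{-\theta}-I)a\big).
\]
We have $\|Q_\theta-I\|\ls\theta$ and $\|Q_\theta+Q_{-\theta}-2I\|\ls\theta^2$. Hence the $C^2$ bound of Lemma \ref{lem:dual} gives
\begin{equation}\label{eq:Fbound}
|F(a,\theta)|\ls C\min\{1,\theta^2(|a|+|a|^2)\},\qquad|\nabla_aF(a,\theta)|\ls C\theta^2(1+|a|).
\end{equation}
Note that $\int\min\{1,s^2\theta^2\}\dd\nu\ls C\min\{s,s^2\}$. Therefore $\int|F(a,\theta)|\dd\nu\ls C|a|$ and $|L^yv(x)|\ls C/|x-y|$. Integration in $y$ gives the first claim.

If $|y|\ls4R$ and $|x|\gs8R$, then $|F(x-y,\theta)-F(x,\theta)|\ls C\min\{1,R|x|\theta^2\}$. The integral of this against $\nu$ is at most $C(R|x|)^{1/2}$. By \eqref{eq:Lrot},
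\[
|L^yv(x)-L^0v(x)|\ls C(R|x|)^{1/2}|x|^{-2}+CR|x|^{-2}\ls C\omega_{R,R}(x).
\]
Both $L_r$ and $L_R$ are averages of such $L^y$, which gives the second claim.
\end{proof}

Fix $\zeta\in C_c^\infty(B_2)$ with $0\ls\zeta\ls1$ and $\zeta=1$ on $B_1$, and write $\zeta_s=\zeta(\cdot/s)$. We will bound from both sides the quantity
\[
I_r:=\int\zeta_{8R}\,(L_rv)\,e\dd x .
\]

\subsection{The data term}
\begin{lemma}\label{lem:upper}
For $1\ls r\ls R$ we have $I_r\ls CS$.
\end{lemma}
\begin{proof}
Let $M=L_r-L_R$. By Lemma \ref{lem:L}(d), the function
\[
\zeta_{8R}L_rv-Mv=\zeta_{8R}L_Rv-(1-\zeta_{8R})Mv
\]
is bounded in modulus by $C\omega_{R,R}$. So $I_r\ls\scal{Mv}e+CS$ by \eqref{eq:eG}.

Put $e_2=e-b$. Since $P_4g=P_4\udag$, we may replace $e_1$ by $e_2$ in \eqref{eq:decomp}. Thus
\begin{equation}\label{eq:three}
\scal{Mv}e=-\scal{M\,m(|D|)e_2}{e_2}+\scal{Mv_1}{e_2}+\scal{Mv}b .
\end{equation}
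The second term is at most $\Cd h$, by Lemma \ref{lem:L}(a) and \eqref{eq:small}. By Lemma \ref{lem:L}(d) we have $|Mv|\ls C\omega_{1,R}$, and so $\|Mv\|_2^2\ls C\log(2R)\ls C\log(2/h)$. Hence the third term is at most $\Cd h^{1/2}$.

For the first term we use the monotonicity of $m$. For $\lambda>0$ the set $\{\xi:m(|\xi|)>\lambda\}$ is empty or a centred disc of radius at most $4$. If $\Pi_\lambda$ is the corresponding projection, then $m(|D|)=\int_0^\infty\Pi_\lambda\dd\lambda$. By Lemma \ref{lem:L}(a), $M\Pi_\lambda=\Pi_\lambda M\Pi_\lambda$. By Lemma \ref{lem:L}(c), it follows that
\[
-\scal{M\Pi_\lambda e_2}{e_2}=\scal{L_R\Pi_\lambda e_2}{\Pi_\lambda e_2}-\scal{L_r\Pi_\lambda e_2}{\Pi_\lambda e_2}\ls\frac CR\|\Pi_\lambda e_2\|_2^2 .
\]
We integrate in $\lambda$ and use \eqref{eq:decomp}. The first term in \eqref{eq:three} is then at most $C(q+h^4)/(hR)\ls CS$.
\end{proof}

\subsection{The total variation term}
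\begin{lemma}\label{lem:lowerI}
For $\ell\gs1$ and $\ell^4\ls r\ls R$ we have
\[
I_r\gs\frac c\ell\,\frac{\rho(B_r)}r-\frac C{\ell^2}\,\Theta_r(\rho)-CS .
\]
\end{lemma}
\begin{proof}
Let $Y=\zeta_{8R}\,(\eta_r*\frac{x}{|x|^2})$ and $\beta_\theta=\zeta_{8R}-1_{\{\theta\gs\ell/r\}}\zeta_r$, so that $0\ls\beta_\theta\ls1$. By \eqref{eq:Lrot},
\[
I_r=-\int(Y\cdot\nabla v)\,e\dd x+\int\eta_r(y)J(y)\dd y+J_0,
\]
where
\begin{align*}
J(y)&=\int_0^\pi\!\!\int\frac{\beta_\theta(x)}{|x-y|^2}\,\Delta_\theta^yv(x)\,e(x)\dd x\dd\nu(\theta),\\
J_0&=\int_{\ell/r}^\pi\iint\frac{\zeta_r(x)\,\eta_r(y)}{|x-y|^2}\,\Delta_\theta^yv(x)\,e(x)\dd x\dd y\dd\nu(\theta).
\end{align*}
These integrals converge absolutely by \eqref{eq:Fbound}. We show that the first term is small, that the second is almost nonnegative, and that the third controls $\rho(B_r)$. Let $z$ and $u_\delta$ be as in Lemma \ref{lem:z}.

\medskip\noindent\emph{Step 1: the vector field.}
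The field $Y$ is smooth and supported in $B_{16R}$, with $|Y|\ls C(r+|x|)^{-1}$ and $|DY|\ls C(r+|x|)^{-2}$. For small $|s|$, let $u^s=u\circ(\mathrm{Id}+sY)^{-1}$. The map $\mathrm{Id}+sY$ stretches lengths by at most the factor $1+|s||DY|$, so the coarea formula gives
\[
\scal v{u^s-u}\ls\TV(u^s)-\TV(u)\ls|s|\int|DY|\dd\rho .
\]
The left hand side has derivative $\int u\div(vY)$ at $s=0$. Hence $|\int u\div(vY)|\ls\int|DY|\dd\rho$. Now
\[
\int(Y\cdot\nabla v)\,e=\int u\div(vY)+\int v\,Y\cdot\nabla g-\int v\,e\div Y,
\]
and $v$ is bounded. We conclude that
\begin{equation}\label{eq:step1}
\Big|\int(Y\cdot\nabla v)\,e\Big|\ls Cr^{-1}\Theta_r(\rho+|e|)+C\Theta_{1,R}(G).
\end{equation}

\medskip\noindent\emph{Step 2: the term $J(y)$.}
Let $|y|<4r$. Then $\beta_\theta$ is supported in $B(y,20R)$, and $|D^j\beta_\theta|\ls C|x-y|^{-j}$ for $j\ls2$. We claim that
\begin{equation}\label{eq:Jy}
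J(y)\gs-C\int\frac{|e|}{|x-y|^{3/2}}\dd x-C\int_{B(y,20R)}\frac G{|x-y|}\dd x .
\end{equation}
To prove this we move the origin to $y$. For each $\theta$ we put $s=\theta^{-2/3}$ and split $\beta_\theta=\beta_\theta\zeta_s+\beta_\theta(1-\zeta_s)$.

On the support of the first part we have $\theta\ls(2/|x|)^{3/2}$. By \eqref{eq:Fbound}, its contribution to $J(y)$ is at most
\[
C\int\big(1+|x|^{-1}\big)\min\{1,|x|^{-3/2}\}\,|e|\dd x\ls C\int|x|^{-3/2}|e|\dd x
\]
in absolute value.

For the second part let $a=\beta_\theta(1-\zeta_s)|x|^{-2}$. This function is smooth and nonnegative. It is supported in $\{s\ls|x|\ls20R\}$, and $|D^ja|\ls C|x|^{-2-j}$ for $j\ls2$. For a vector field $V$ write $V_\theta=Q_{-\theta}\,V\circ Q_\theta$. Applying Lemma \ref{lem:z} to $a(u_\delta-g)$ and to its two rotations, we get
\[
\int a\,\Delta_\theta^0v\,(u_\delta-g)=\int(2z-z_\theta-z_{-\theta})\cdot\big(a\nabla u_\delta+(u_\delta-g)\nabla a-a\nabla g\big).
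\]
Since $|z_{\pm\theta}|\ls1$, we have $(2z-z_\theta-z_{-\theta})\cdot\nabla u_\delta\gs-2(|\nabla u_\delta|-z\cdot\nabla u_\delta)$, and the right hand side tends to zero in $L^1$. In the last term we move the rotations from $z$ to $V:=a\nabla g$. Letting $\delta\to0$ gives
\begin{equation}\label{eq:theta}
\int a\,\Delta_\theta^0v\,e\gs-4\int|\nabla a|\,|e|-\int|2V-V_\theta-V_{-\theta}| .
\end{equation}

The function $\nabla a(x)$ vanishes unless $\theta\gs|x|^{-3/2}$. So $\int|\nabla a(x)|\dd\nu(\theta)\ls C|x|^{-3/2}$. On the support of $a$ we have $|x|\gs\pi^{-2/3}$, which implies
\[
|V|\ls C|x|^{-2}G,\qquad|V|+|x||DV|+|x|^2|D^2V|\ls CG .
\]
We apply the first bound directly, and the second one together with Taylor's formula in the angle. On each circle $|x|=t$ this gives
\[
\int_{|x|=t}|2V-V_\theta-V_{-\theta}|\dd\mathcal H^1\ls C\min\{t^{-2},\theta^2\}\int_{|x|=t}G\dd\mathcal H^1 ,
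\]
and the left hand side vanishes for $t>20R$. Since $\int\min\{t^{-2},\theta^2\}\dd\nu\ls C/t$, integrating \eqref{eq:theta} against $\nu$ proves \eqref{eq:Jy}.

We return to the previous origin. For $k=1$ and $k=3/2$ we have $\eta_r*|\cdot|^{-k}\ls C(r+|x|)^{-k}$. Hence
\begin{equation}\label{eq:step2}
\int\eta_r(y)J(y)\dd y\gs-Cr^{-1/2}\Theta_r(|e|)-C\Theta_{1,R}(G).
\end{equation}

\medskip\noindent\emph{Step 3: the term $J_0$.}
In this integral $r\ls|x-y|\ls6r$. Let $a_0(x)=\zeta_r(x)\int\eta_r(y)|x-y|^{-2}\dd y$. Then $a_0\gs cr^{-2}$ on $B_r$, $0\ls a_0\ls r^{-2}$ and $|\nabla a_0|\ls Cr^{-3}$. We apply Lemma \ref{lem:z} to $a_0(u_\delta-g)$ and let $\delta\to0$. By lower semicontinuity of the total variation in $B_r$,
\[
\int a_0\,v\,e\gs\frac c{r^2}\rho(B_r)-\frac1{r^2}\int_{B_{2r}}G-\frac C{r^3}\int_{B_{2r}}|e| .
\]
The term $2v$ of $\Delta_\theta^yv$ contributes to $J_0$ this integral multiplied by $2\nu([\ell/r,\pi))$, and that factor is comparable to $r/\ell$.

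The other two terms are small because of the averaging in $y$. For fixed $x\in B_{2r}$, the map $y\mapsto Q_{\pm\theta}^yx=Q_{\pm\theta}x+(I-Q_{\pm\theta})y$ is a similarity of ratio $2\sin(\theta/2)$. Changing variables and using \eqref{eq:sub}, we find
\[
\Big|\int\frac{\eta_r(y)}{|x-y|^2}\,v(Q_{\pm\theta}^yx)\dd y\Big|\ls\frac1{2\sin(\theta/2)}\int\Big|\nabla_y\frac{\eta_r(y)}{|x-y|^2}\Big|\dd y\ls\frac C{\theta r^3}.
\]
The integral of this bound against $\nu$ over $[\ell/r,\pi)$ is at most $C/(\ell^2r)$. As $\ell\ls r$, we obtain
\begin{equation}\label{eq:step3}
J_0\gs\frac c\ell\,\frac{\rho(B_r)}r-\frac C{\ell^2}\Theta_r(|e|)-C\Theta_{1,R}(G).
\end{equation}
The lemma follows from \eqref{eq:step1}, \eqref{eq:step2}, \eqref{eq:step3} and \eqref{eq:eG}, because $r^{-1/2}\ls\ell^{-2}$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Lemma \ref{lem:mono}]
Suppose first that $R\gs\ell^4$. Lemmas \ref{lem:upper} and \ref{lem:lowerI} give
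\[
\frac{\rho(B_r)}r\ls\frac C\ell\,\Theta_r(\rho)+C\ell S\qquad(\ell^4\ls r\ls R).
\]
Let $K$ be the supremum of the left hand side over this range. It is finite since $\rho$ is a finite measure. We split $B_R\setminus B_r$ into dyadic annuli, and use $\omega_{r,r}\ls C\omega_{R,R}$ outside $B_R$. For the same $r$ this gives
\[
\Theta_r(\rho)\ls CK\sum_{j\gs0}2^{-j/2}+C\Theta_R(\rho)\ls CK+CS .
\]
Thus $K\ls(C/\ell)K+C\ell S$, with $C$ independent of $\ell$. We now fix $\ell$ as a large absolute constant. Then $K\ls CS$, and so $\Theta_r(\rho)\ls CS$ for $\ell^4\ls r\ls R$.

The quantity $r\Theta_r(\rho)$ is nondecreasing in $r$. So for any $R\gs1$ and $1\ls r\ls r_1:=\min\{\ell^4,R\}$ we have $\Theta_r(\rho)\ls\ell^4\Theta_{r_1}(\rho)\ls CS$. This covers the remaining cases.
\end{proof}

\section{Examples and discussion}\label{sec:ex}
We construct explicit radial solutions for truncated Fourier data. They show that the edge set is needed in \eqref{eq:haus}, and that the uniform convergence in Theorem \ref{th:main} does not carry over to dimension three. We close with some cases that remain open.

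\subsection{Explicit radial solutions}
Let $d\in\{2,3\}$ and $N>0$, and call the points $r_k=(k+\frac12)\pi/N$, $k\gs0$, the nodes. For a finite signed measure $\mu$ on $(0,\infty)$ put $u_\mu=\int t^{1-d}1_{B_t}\dd\mu(t)$, a function on $\R^d$. If $\mu$ has bounded support, let
\[
c_k(\mu):=\int\frac{2t\cos(Nt)}{N(r_k^2-t^2)}\dd\mu(t),\qquad\mu_N:=\sum_{k\gs0}(-1)^kc_k(\mu)\,\delta_{r_k},
\]
where the integrand is extended by continuity. We have $c_k(\mu)=O(k^{-2})$. An atom $\lambda\delta_{r_k}$ of $\mu$ contributes $\lambda\sin(Nr_k)$ to $c_k$ and nothing to the other coefficients. The next proof adapts the classical interpolation argument for Bernstein's inequality \cite[Chapter 11]{Boa}.

\begin{prop}\label{prop:radial}
If $c_k(\mu)\gs0$ for all $k$, then $u_{\mu_N}$ is the unique minimizer of the total variation among all $u\in L^{d/(d-1)}(\R^d)$ with $P_Nu=P_Nu_\mu$.
\end{prop}
\begin{proof}
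For $0<|\xi|<N$, the function $F(t)=t^{1-d}\widehat{1_{B_t}}(\xi)=t\,\widehat{1_{B_1}}(t\xi)$ extends to an odd entire function of exponential type less than $N$, and it lies in $L^3(\R)$. Such a function is the locally uniform sum of its cardinal series with nodes $\pm r_k$ \cite[Lecture 21]{Lev}. Grouping opposite nodes gives
\[
F(t)=\sum_{k\gs0}(-1)^kF(r_k)\frac{2t\cos(Nt)}{N(r_k^2-t^2)} .
\]
So $\int F\dd\mu=\int F\dd\mu_N$, and $u_{\mu_N}$ is admissible.

Let $u$ be admissible with finite total variation. The Fourier transform of the finite measure $Du-Du_{\mu_N}$ vanishes on $B_N$. This measure therefore annihilates every bounded continuous field $V$ with spectrum in $\overline{B_N}$: this is clear for $V(\lambda\,\cdot)$ with $0<\lambda<1$, and we let $\lambda\to1$. The choice $V(x)=-\sin(N|x|)\,x/|x|$ gives
\[
\TV(u)\gs\int V\cdot\dd Du=\int V\cdot\dd Du_{\mu_N}=\TV(u_{\mu_N}).
\]
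In case of equality $|Du|$ is concentrated on the spheres $|x|=r_k$, so $u$ is constant between them. Testing with the fields $\cos(N|x|)\,x/(r_k^2-|x|^2)$ then shows that $u$ and $u_{\mu_N}$ have the same jumps, and hence coincide.
\end{proof}

Take $A=P_N$, $\udag=u_\mu$ and $w=0$. As $\alpha\to0$, the minimizers of \eqref{eq:F} over $L^{d/(d-1)}(\R^d)$ then converge in $L^1_{\mathrm{loc}}$ to $u_{\mu_N}$ \cite[Section 3]{IM20}. So the effects below persist for the regularized solutions if $\alpha\ls N^{-4}$ is chosen small enough.

\subsection{Overshoot next to the edges}\label{sec:over}
Let $d=2$, $N_0=1$, $N_j=3\cdot5^jN_{j-1}$ and $a_j=\pi/(10N_j)$. The function $\udag=\sum_{j\gs0}(-1)^j1_{B_{a_j}}$ is the characteristic function of a set of finite perimeter. It equals $u_\mu$ for $\mu=\sum_j(-1)^ja_j\delta_{a_j}$.

Take $N=N_j$ with $j$ large and even. For $i<j$ we have $\sin(Na_i)=(-1)^i$. So these atoms sit at nodes, contribute nonnegative coefficients, and are reproduced exactly in $\mu_N$. Their total contribution to $u_{\mu_N}$ vanishes on $B_{a_{j-1}}\supset B_{r_1}$. The atom at $a_j$ contributes
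\[
c_k'=\frac{2a_j^2\cos(\pi/10)}{N(r_k^2-a_j^2)}>0,
\]
and the later atoms contribute at most $C(a_{j+1}/a_j)^2c_k'$ in absolute value. Hence Proposition \ref{prop:radial} applies. On the annulus $r_0<|x|<r_1$ the solution equals $\sum_{k\gs1}(-1)^kc_k'/r_k+o(1)$. This alternating sum is a negative number independent of $j$.

So for all $t$ in some interval $(-c,0)$ the level-sets of the reconstructions are nonempty, while $U_\dagger^{(t)}$ is empty. Thus \eqref{eq:haus} is false without $\Gamma$.

\subsection{Failure in dimension three}
\begin{prop}
There are a bounded, compactly supported $\udag\in\BV(\R^3)$ which is constant on $B_6$, and numbers $N_j\to\infty$, with the following property. The function of least total variation with $P_{N_j}u=P_{N_j}\udag$ jumps by at least $cN_j^{1/2}$ across the sphere $|x|=\pi/(2N_j)$.
\end{prop}
\begin{proof}
Let $N\gs5$ be a power of $5$ and $a=\pi/(10N)$. The measure $\delta_{4\pi+a}-\delta_{2\pi-a}$ has the coefficients
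\[
c_k'=\frac{\cos(\pi/10)}N\big(H_k(4\pi+a)-H_k(2\pi-a)\big),\qquad H_k(t)=\frac1{r_k-t}-\frac1{r_k+t}.
\]
If $r_k\notin(2\pi,4\pi)$, then $H_k$ is smooth on $[2\pi-a,4\pi+a]$ with $H_k'\gs(r_k+13)^{-2}$. So $c_k'\gs cN^{-1}(1+r_k)^{-2}$ for these nodes. The sum of $|c_k'|$ over the other $2N$ nodes is at most $C\log N$. Therefore
\[
\mu^N:=\delta_{4\pi+a}-\delta_{2\pi-a}+\sum_{2\pi<r_k<4\pi}(-1)^k\big(|c_k'|+N^{-1}\big)\delta_{r_k}
\]
has mass at most $C\log N$, and $c_k(\mu^N)\gs cN^{-1}(1+r_k)^{-2}$ for all $k$.

If $N'>N$ is another power of $5$, then at every atom $t$ of $\mu^N$ the number $\sin(N't)$ equals the sign of that atom. So the coefficients of $\mu^N$ for the bandwidth $N'$ are nonnegative.

Let $\mu=\sum_jN_j^{-1/2}\mu^{N_j}$ with powers $N_j$ of $5$, and let $\udag=u_\mu$. The measure $\mu$ is supported in $(6,13)$. For the bandwidth $N_j$, the terms with index $i<j$ have nonnegative coefficients. The terms with $i>j$ change $c_k$ by at most $C(N_j)(1+r_k)^{-2}\sum_{i>j}N_i^{-1/2}\log N_i$. If the sequence grows fast enough, this is less than half the contribution of the $j$-th term. Then Proposition \ref{prop:radial} applies, and the jump across $|x|=r_0$ is $c_0(\mu)\,r_0^{-2}\gs cN_j^{1/2}$.
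\end{proof}

This focusing at the centre resembles the Pinsky phenomenon for spherical partial sums \cite{PST}.

\subsection{Open cases}
The proof uses that $u$ is free on the whole plane, through the bound on $v$ in Lemma \ref{lem:dual}. It does not cover the Dirichlet and Neumann problems on bounded domains considered in \cite{IMS}. Lemma \ref{lem:upper} uses the monotonicity of $\kappa$, so oscillating symbols such as those of out-of-focus or motion blur are not covered either. We also do not know whether overshoot persists at the corner of a polygon. No attempt was made to optimize the exponents in Definition \ref{def:res}.

\appendix
\section{Auxiliary results}
Let $\Lambda\gs1$. A set $U\subset\R^2$ of locally finite perimeter is a \emph{$\Lambda$-minimizer} if $\per(U;B)\ls\per(F;B)+\Lambda|U\triangle F|$ whenever $B$ is a ball of radius less than $1/\Lambda$ and $U\triangle F\Subset B$.

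\begin{theorem}\label{th:lambda}
\begin{enumerate}
\item[(a)] If $v\in\partial\TV(u)$ and $t\ne0$, then $U^{(t)}$ minimizes $\per(F)-\operatorname{sgn}(t)\int_Fv$ among sets of finite measure \cite[Proposition 3]{CDPP}. In particular it is a $\Lambda$-minimizer if $\|v\|_\infty\ls\Lambda$.
\item[(b)] If $U$ is a $\Lambda$-minimizer, $x\in\partial U$ and $s<1/\Lambda$, then $\per(U;B(x,s))\gs cs$ \cite[Theorem 21.11]{Mag}.
\item[(c)] Every sequence of $\Lambda$-minimizers has a subsequence $U_n$ converging in $L^1_{\mathrm{loc}}$ to a $\Lambda$-minimizer $U$. The set $\partial U$ consists exactly of the limits of sequences $x_n\in\partial U_n$ \cite[Proposition 21.13 and Theorem 21.14]{Mag}.
\item[(d)] The boundary of a planar $\Lambda$-minimizer is locally a $C^1$ curve \cite[Theorem 21.8]{Mag}.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:z}
Let $v\in\partial\TV(u)$. There is $z\in L^\infty(\R^2;\R^2)$ with $|z|\ls1$ such that $\int v\varphi=\int z\cdot\nabla\varphi$ for all $\varphi\in L^2$ with $\nabla\varphi\in L^1$. The standard mollifications $u_\delta$ of $u$ satisfy $\int(|\nabla u_\delta|-z\cdot\nabla u_\delta)\to0$ as $\delta\to0$.
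\end{lemma}
\begin{proof}
By \eqref{eq:sub}, the map $\nabla\varphi\mapsto\int v\varphi$ is a linear functional of norm at most one on a subspace of $L^1(\R^2;\R^2)$. The Hahn--Banach theorem provides $z$. Moreover $\int|\nabla u_\delta|\ls\TV(u)$, and $\int z\cdot\nabla u_\delta=\int vu_\delta\to\TV(u)$.
\end{proof}

\begin{lemma}\label{lem:poinc}
If $\varphi\in L^2(\R^2)$ has finite total variation and $r\gs1$, then $\Theta_r(|\varphi-\psi*\varphi|)\ls C\,\Theta_r(|D\varphi|)$.
\end{lemma}
\begin{proof}
For smooth $\varphi$, integration along segments and \eqref{eq:weights} give
\[
\int\omega_{r,r}(x)\,|\varphi(x)-\varphi(x-y)|\dd x\ls|y|\,(1+|y|)^{3/2}\,\Theta_r(|D\varphi|).
\]
The general case follows by mollification. It remains to integrate against $\psi(y)$.
\end{proof}

\end{document}
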